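# On the number of adaptive stages that likelihood-based cross-validation can withstand

Claude

*Autonomous unpublished manuscript*

**Abstract**

Weighted maximum likelihood smoothing and leave-one-out likelihood cross-validation are studied in a regular one-parameter regression model whose regressors are chosen in stages, each stage depending arbitrarily on earlier responses. For nested partitions whose cells contain enough first-stage observations, cross-validation is shown to satisfy an oracle inequality with a constant factor under every design with at most three stages. With four stages, one sequence of designs makes it inconsistent for every continuous parameter function. For any fixed number of stages, the critical size of the penalty that restores the oracle inequality is identified as the value of a Gaussian control problem. For compactly supported, radially nonincreasing kernels, two stages are enough to cause inconsistency in every dimension when small bandwidths are among the candidates.

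*Keywords:* Adaptive design; Generalized regression model; Maximum likelihood cross-validation; Minimal penalty; Oracle inequality; Weighted maximum likelihood

## 1. Introduction

Consider an experiment in which the response $Y_i$ at a regressor value $X_i$ has p.d.f./p.m.f. $f\{y\mid\theta(X_i)\}$, where $f$ is known and the real function $\theta$ is to be estimated. A standard method maximizes a locally weighted likelihood (Tibshirani and Hastie, 1987; Staniswalis, 1989) and chooses the degree of smoothing by the leave-one-out likelihood. Chaudhuri and Dewanji (1995) gave a heuristic reason to trust this choice. In a Taylor expansion of the criterion, the linear term has mean zero because the $i$th deleted estimate does not involve $Y_i$. The quadratic term is a squared error weighted by the Fisher information.

Since that information usually depends on the unknown $\theta$, such experiments are naturally run in stages, with later regressors chosen in the light of earlier responses. The likelihood keeps its form, the scores are martingale differences, and parametric likelihood theory continues to apply under suitable conditions (Chaudhuri and Mykland, 1993). However, deleting $Y_i$ no longer removes its influence, which survives in the later regressors.

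Least-squares cross-validation is well understood for independent observations (Härdle and Marron, 1985; Li, 1987; Azadkia, 2019). Cross-validation has also been justified for stationary time series (Burman and Nolan, 1992; Härdle and Vieu, 1992; Bergmeir et al., 2018), for recurrent Markov chains (Bandi et al., 2016) and for local M-estimates in locally stationary processes (Richter and Dahlhaus, 2019). These results may suggest that the martingale property of the errors is all that matters. The purpose of this paper is to show that it is not, and to determine how much feedback cross-validation can bear. Under regularity conditions on $f$, we prove the following.

- For nested partitions with enough first-stage observations in each cell, likelihood cross-validation comes within a constant factor of the best loss, up to a remainder proportional to the number of candidates. This holds for every design with at most **three** stages, and it needs no smoothness of $\theta$ and no knowledge of the sampling rule.
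- In the same setting with **four** stages, it can be inconsistent for every continuous $\theta$.
- In the same setting with $B$ stages, an extra penalty $\lambda\ge0$ per cell is sufficient if $2+2\lambda>v_B$ and insufficient if $2+2\lambda<v_B$. The constant $v_B$ does not depend on the model, and $v_B\sim2\log B$.
- For compactly supported, radially nonincreasing kernels, **two** stages can cause inconsistency in any dimension if small bandwidths are allowed. Nearest-neighbor weights also fail with a bounded number of stages.

## 2. Smoothing and cross-validation in a multistage experiment

A *$B$-stage design* is described by $\sigma$-fields $\mathcal F_1\subset\dots\subset\mathcal F_B$. Here $\mathcal F_s$ contains all data from the stages before $s$, together with the finite number and the locations of the stage $s$ regressors. Given $\mathcal F_s$, the stage $s$ responses are independent with laws $f(\cdot\mid\theta_i)$, where $\theta_i=\theta(X_i)$. We take the first-stage regressors to be nonrandom, since one can condition on them. The total sample size $n$ may be random.

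Write $g=\log f$, and let $T$ be a compact interval of parameter values. A *candidate* $h$ is a system of nonnegative weights $W_j(x)$, computed from the regressors, with $\sum_jW_j(x)=1$ and $W_i(X_i)>0$. We will use three kinds.

- *Partition weights* are equal for all observations in the cell containing $x$ and zero elsewhere.
- *Kernel weights* are proportional to $K(|X_j-x|/h)$. Throughout, $K$ is finite, nonincreasing, continuous at $0$, positive on $[0,1)$ and zero on $(1,\infty)$.
- *Nearest-neighbor weights* are equal on a given number of the nearest observations, with tied observations sharing their weight.

The estimate $\hat\theta_h(x)$ maximizes $\sum_jW_j(x)g(Y_j\mid t)$ over $t\in T$. The deleted estimate $\hat\theta_h^{(i)}$ maximizes the same sum at $x=X_i$ with its $i$th term removed. Any measurable choice of maximizers is allowed. Comparing the two maximizations gives

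$$g\{Y_i\mid\hat\theta_h(X_i)\}\ge g(Y_i\mid\hat\theta_h^{(i)}).\tag{2.1}$$

For a fixed $\lambda\ge0$, let $\hat h$ maximize

$$CV_\lambda(h)=\sum_{i=1}^n g(Y_i\mid\hat\theta_h^{(i)})-\lambda D(h),\qquad D(h)=\sum_{i=1}^nW_i(X_i),$$

over a finite family $\mathcal H$ of candidates. Ordinary likelihood cross-validation is the case $\lambda=0$. For a partition, $D(h)$ is the number of occupied cells. With $I$ denoting the Fisher information, the loss is

$$L(h)=\sum_{i=1}^n\{\hat\theta_h(X_i)-\theta_i\}^2I(\theta_i).$$

An informal calculation explains the constants that govern the results. Take a cell on which $\theta$ is constant, and let $z$ be its standardized score. Relative to the true log-likelihood, the cell contributes about $(z^2-2-2\lambda)/2$ to the criterion. For a fixed design $Ez^2=1$, so superfluous cells are penalized. A further stage of sampling replaces $z$ by approximately $\rho z+(1-\rho^2)^{1/2}\xi$, where $\xi$ is standard normal and $\rho^2$ is the ratio of the old count to the new count. The experimenter may choose $\rho$ after seeing $z$. We therefore define

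$$(H\psi)(z)=\sup_{0\le\rho\le1}E\psi\{\rho z+(1-\rho^2)^{1/2}\xi\},\qquad v_B=E(H^{B-1}\psi_0)(\xi),\quad\psi_0(z)=z^2.\tag{2.2}$$

The operator $H$ is monotone, commutes with increasing limits of nonnegative functions, and preserves bounds and Lipschitz constants.

## 3. Some finite sample and asymptotic analysis

We assume the following throughout.

- The function $\theta$ takes values in a compact interval $T_0$ in the interior of $T$.
- The laws $f(\cdot\mid t)$, $t\in T$, are distinct and have a common support, and $g$ is three times continuously differentiable in $t$.
- For $t\in T$, $E_tg'(Y\mid t)=0$ and $E_tg'(Y\mid t)^2=-E_tg''(Y\mid t)=I(t)>0$.
- The envelope $G(y)=1+\max_{1\le l\le3}\sup_{t\in T}|g^{(l)}(y\mid t)|$ satisfies $\sup_{t\in T}E_tG(Y)^p<\infty$ for every $p$.

These conditions hold for Gaussian, logistic, Poisson, gamma and inverse Gaussian regression on compact parameter intervals. They also hold for the Cauchy location model, since concavity is not required.

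The letters $c,C$ denote positive constants that do not depend on $\theta$ or on sample sizes. Since $|\partial f/\partial t|\le Gf$, the map $t\mapsto E_tF(Y)$ is Lipschitz whenever $|F|$ is bounded by a power of $G$. It follows that $I$ is Lipschitz and bounded away from zero. A Taylor expansion near the diagonal, and compactness away from it, give

$$c(t-u)^2\le\kappa(t,u):=E_t\{g(Y\mid t)-g(Y\mid u)\}\le C(t-u)^2,\qquad t,u\in T.\tag{3.1}$$

Let $\mathcal G$ consist of $G^2$ and the functions $g'(\cdot\mid t)$, $g''(\cdot\mid t)$, $g'(\cdot\mid t)^2$ for $t\in T$. For a group $J$ of observations put

$$U(J)=|J|^{-1/2}\sup_{F\in\mathcal G}\Big|\sum_{i\in J}\{F(Y_i)-E_{\theta_i}F\}\Big|,\qquad U(\emptyset)=0.$$

A supremum over $t$ is bounded by the value at one point plus the integral of the absolute derivative. The Marcinkiewicz–Zygmund inequality therefore shows that, for any $\mathcal F_s$-measurable group of stage $s$ observations,

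$$E\{U(J)^p\mid\mathcal F_s\}\le C_p\quad\text{for every }p.\tag{3.2}$$

The next two lemmas are deterministic, so feedback does not affect them.

**Lemma 3.1.** *Let $N$ observations be divided into groups $J$. Let the weights $w_i\in[0,C_0/N]$ add up to one and be constant on each group. Let $t\in T_0$, $b=\sum_i(\theta_i-t)^2$, $U\ge1+\sum_JU(J)$ and $r^2=(b+U^2)/N$. There is a $\delta_0>0$, depending only on the model and $C_0$, such that if $r^2\le\delta_0$, the weighted estimate and the deleted estimates satisfy $|\hat\theta-t|\le Cr$ and*

$$\hat\theta-t=I(t)^{-1}\sum_iw_ig'(Y_i\mid t)+O(r^2),$$

$$g(Y_i\mid\hat\theta)-g(Y_i\mid\hat\theta^{(i)})=I(t)^{-1}w_ig'(Y_i\mid t)^2+O\{rG(Y_i)^2/N\}.$$

*Moreover, $\sum_iG(Y_i)^2\le CN$.*

**Proof.** The last assertion follows from $\sum G(Y_i)^2\le CN+UN^{1/2}$. It implies $w_iG(Y_i)\le Cr$.

Put $M(u)=\sum w_jg(Y_j\mid u)$ and $M_i(u)=M(u)-w_ig(Y_i\mid u)$. Since $\sum w_j|\theta_j-t|\le Cr$, the $l$th derivatives of both functions equal $E_tg^{(l)}(Y\mid u)+O(r)$ for $l=1,2$, uniformly in $u$. Their increments from $t$ to $u$ are thus $-\kappa(t,u)+O(r|u-t|)$. By (3.1), all their maximizers lie within $Cr$ of $t$, and they are interior points if $\delta_0$ is small.

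In that neighborhood both second derivatives equal $-I(t)+O(r)$. The equation $M'(\hat\theta)=0$ gives the first expansion. The equations $M_i'(\hat\theta^{(i)})=0$ and $M_i'(\hat\theta)=-w_ig'(Y_i\mid\hat\theta)$ give

$$\hat\theta-\hat\theta^{(i)}=w_ig'(Y_i\mid\hat\theta)/\{I(t)+O(r)\}.$$

In the same neighborhood $g'(Y_i\mid u)=g'(Y_i\mid t)+O\{rG(Y_i)\}$, so the mean value theorem gives the second expansion. □

For a cell $Q$ with $N_Q\ge1$ observations, let $\hat\theta_Q$ be its estimate and $\bar\theta_Q$ the average of its $\theta_i$. Let $J_{Qs}$ be the group of its stage $s$ observations. With sums taken over the cell, define

$$\ell_Q(t)=\sum g(Y_i\mid t),\qquad q_Q(t)=\sum(t-\theta_i)^2,\qquad b_Q=q_Q(\bar\theta_Q),$$

$$U_Q=1+\sum_{s=1}^BU(J_{Qs}),\qquad\Delta_Q=\sum\{g(Y_i\mid\hat\theta_Q)-g(Y_i\mid\hat\theta^{(i)})\}.$$

For a partition $P$ we then have $CV_\lambda(P)=\sum_{Q\in P}\{\ell_Q(\hat\theta_Q)-\Delta_Q-\lambda\}$. The loss $L(P)$ lies within constant factors of $\sum_Qq_Q(\hat\theta_Q)$. Write $b(P)=\sum_Qb_Q$.

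**Lemma 3.2.** *For every cell and every $t\in T$, with the subscript $Q$ omitted,*

$$q(\hat\theta)\le C(b+U^2),\qquad0\le\Delta\le C(b+U^2),\tag{3.3}$$

$$cq(t)-C(b+U^2)\le\ell(\hat\theta)-\ell(t)\le C\{q(t)+U^2\}.\tag{3.4}$$

**Proof.** Integrating the centered score from $t$ to $u$ gives

$$\Big|\ell(u)-\ell(t)-\sum\kappa(\theta_i,t)+\sum\kappa(\theta_i,u)\Big|\le UN^{1/2}|u-t|.\tag{3.5}$$

Since $N^{1/2}|u-t|\le q(u)^{1/2}+q(t)^{1/2}$, inequality (3.1) yields

$$\ell(u)-\ell(t)\ge cq(t)-C\{q(u)+U^2\}.$$

Apply this with the pair $(u,t)$ equal to $(\bar\theta,\hat\theta)$, $(\bar\theta,t)$ and $(t,\hat\theta)$. This proves the bound on $q(\hat\theta)$ and both parts of (3.4).

We have $\Delta\ge0$ by (2.1). If $b+U^2\le\delta_0N$, Lemma 3.1 gives $\Delta\le C$. Otherwise $\Delta\le C\sum G(Y_i)^2\le C(N+UN^{1/2})\le C(b+U^2)$. □

### 3.1. The critical constants

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function.

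**Proposition 3.1.** *The sequence $v_B$ is nondecreasing, and*

$$v_1=1,\qquad v_2=1+2\varphi(1)=1.483\ldots,\qquad1.83<v_3<1.97,\qquad v_4>2.11.$$

*Further, $v_B/\log B\to2$ as $B\to\infty$.*

**Proof.** We have $H\psi_0(z)=\max(z^2,1)$, which gives $v_2$. Taking $\rho=1$ and $\rho=0$ in (2.2) shows that $v_{B+1}\ge\mu(v_B)$, where

$$\mu(v)=E\max(\xi^2,v)=v+2\sqrt v\,\varphi(\sqrt v)-2(v-1)\{1-\Phi(\sqrt v)\}.$$

The lower bounds follow from $\mu(1.48)>1.83$ and $\mu(1.83)>2.11$.

To bound $v_3$ from above, put $\sigma^2=1-\rho^2$, $V=\rho z+\sigma\xi$ and $u=(z^2-1)_+$. By symmetry and unimodality, $E\max(V^2,1)$ is nondecreasing in $|z|$ and $E(1-V^2)_+$ is nonincreasing in $|z|$. Since $\max(V^2,1)=V^2+(1-V^2)_+$, we obtain

$$E\max(V^2,1)\le1+\rho^2u+F(\rho),\qquad F(\rho)=E\{1-(\rho+\sigma\xi)^2\}_+.$$

An antiderivative of $\{1-(\rho+\sigma x)^2\}\varphi(x)$ is $\sigma(\sigma x+2\rho)\varphi(x)$. For $\rho<1$ this gives

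$$F(\rho)=\sigma\varphi(1)\{(1+\rho)e^{\rho/(1+\rho)}+(1-\rho)e^{-\rho/(1-\rho)}\}\le2\varphi(1)\sigma(1+\rho^2)<0.527,$$

where we used $x/(1+x)\le\log(1+x)$. Also $F(1)=0$. When $u\ge1$,

$$\rho^2u+F(\rho)\le u-\sigma^2+4\varphi(1)\sigma\le u+4\varphi(1)^2<u+0.235.$$

Hence $v_3\le v_2+0.527\Pr(\xi^2<2)+0.235\Pr(\xi^2\ge2)<1.97$.

For large $B$, use $\rho=0$ until $z^2>(2-\varepsilon)\log B$, and $\rho=1$ afterwards. This level is reached with probability tending to one, so $\liminf v_B/\log B\ge2$. Conversely, for $0<\gamma<1/2$,

$$Ee^{\gamma V^2}=(1-2\gamma\sigma^2)^{-1/2}\exp\Big\{\gamma z^2-\frac{\gamma(1-2\gamma)\sigma^2z^2}{1-2\gamma\sigma^2}\Big\}.$$

This is at most $e^{\gamma z^2}$ if $z^2\ge(1-2\gamma)^{-1}$, and at most a constant $C_\gamma$ otherwise. Each application of $H$ thus adds at most $C_\gamma$ to $e^{\gamma z^2}$. The inequality $\gamma z^2\le\log B+e^{\gamma z^2}/B$ now gives $\gamma v_B\le\log B+O(1)$. □

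### 3.2. An oracle inequality for nested partitions

In this subsection the regressor space is arbitrary, and $\theta$ is any measurable function with values in $T_0$. A family of partitions is *nested* if, of any two members, one refines the other.

**Theorem 3.1.** *Fix $B\ge1$, $\lambda\ge0$ and $\beta\in[0,\infty]$, and suppose that*

$$v:=\min(v_B,1+\beta)<2+2\lambda.$$

*There are constants $k_0$ and $C'$, depending only on these numbers and on the model, with the following property. Consider any $B$-stage design and any finite nested family $\mathcal H$ of nonrandom partitions in which every cell contains at least $k_0$ first-stage observations. If $\beta<\infty$, assume also that the average of $\log(N_Q/|J_{Q1}|)$ over the cells of each partition is almost surely at most $\beta$. Then*

$$L(\hat h)\le C'\min_{P\in\mathcal H}L(P)+R\qquad\text{and}\qquad L(\hat h)\le C'\min_{P\in\mathcal H}\{b(P)+D(P)\}+R,$$

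*where $R\ge0$ and $ER\le C'|\mathcal H|$. In particular, taking $\beta=\infty$, these inequalities hold for ordinary likelihood cross-validation whenever $B\le3$.*

**Proof.** Take a small $\varepsilon>0$ and put $A=\varepsilon^{-1/2}$. Choose $\eta\in(0,1)$ and $k_0$ so that

$$A^3(\eta+k_0^{-1/2})\le\varepsilon,\qquad1+A^2\le\delta_0k_0.$$

Constants written $C$, and those in $O(\cdot)$, do not depend on $\varepsilon$. Constants written $C'$ may depend on it.

Write $X\preceq X'$ if $E(X-X')_+\le C'$. For a partition with $D$ cells, any random variable $S$ with $ES^2\le C'D$ satisfies $|S|\preceq\varepsilon D$, because $|S|-\varepsilon D\le S^2/(4\varepsilon D)$. Given $\mathcal F_s$, the variables $U(J_{Qs})$ are independent across cells. So (3.2) implies

$$\sum_QU_Q^4\preceq CD.\tag{3.6}$$

*Step 1: comparison with the control problem.* Let $t_Q$ be the value of $\theta$ at a fixed first-stage point of $Q$. Write $\zeta_i(t)=g'(Y_i\mid t)-E_{\theta_i}g'(Y\mid t)$. If $J_{Qs}$ is nonempty and all its $\theta_i$ lie within $2\eta$ of $t_Q$, put

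$$\xi_{Qs}=\{|J_{Qs}|I(t_Q)\}^{-1/2}\sum_{i\in J_{Qs}}\zeta_i(t_Q).$$

Otherwise let $\xi_{Qs}$ be an independent auxiliary standard normal variable, which we include in the later $\sigma$-fields. Let $N_{Qs}$ be the count in $Q$ after stage $s$, with $N_{Q0}=0$, and set

$$\rho_{Qs}^2=N_{Q,s-1}/N_{Qs},\qquad Z_{Qs}=\rho_{Qs}Z_{Q,s-1}+(1-\rho_{Qs}^2)^{1/2}\xi_{Qs},$$

with $Z_{Q0}=0$. Write $Z_Q=Z_{QB}$.

We use the following normal approximation. The $L^1$-Wasserstein distance between a sum of independent centered variables with total variance one and the standard normal law is at most an absolute constant times the sum of their third absolute moments (Chen et al., 2011, Chapter 3).

Given $\mathcal F_s$, the variable $\xi_{Qs}$ has mean zero and variance $1+O(\eta)$. Its distance from the normal law is therefore $O(\eta+|J_{Qs}|^{-1/2})$. Its coefficient in $Z_{Qs}$ is $(|J_{Qs}|/N_{Qs})^{1/2}$, and $N_{Qs}\ge k_0$. Thus, however small the stage, replacing $\xi_{Qs}$ by a normal variable changes the conditional law of $Z_{Qs}$ by $O(\eta+k_0^{-1/2})$.

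Let $\psi$ be a function bounded by $C'$ with Lipschitz constant $O(A)$, and put $\psi_s=H^{B-s}\psi$ for $1\le s\le B$. Since $\rho_{Qs}$ is $\mathcal F_s$-measurable,

$$E\{\psi_s(Z_{Qs})\mid\mathcal F_s\}\le\psi_{s-1}(Z_{Q,s-1})+C\varepsilon\quad(s\ge2),\qquad E\{\psi_1(Z_{Q1})\mid\mathcal F_1\}\le E\psi_1(\xi)+C\varepsilon.$$

The variables $\psi_s(Z_{Qs})$ are bounded and conditionally independent across cells. Their conditionally centered sum therefore has second moment at most $C'D$. Telescoping over $s$ gives

$$\sum_Q\psi(Z_Q)\preceq\{E(H^{B-1}\psi)(\xi)+C\varepsilon\}D.\tag{3.7}$$

If $\beta<\infty$, we can also telescope the inequalities

$$E(Z_{Qs}^2\mid\mathcal F_s)\le Z_{Q,s-1}^2+\log\rho_{Qs}^{-2}+C\eta\quad(s\ge2),\qquad E(Z_{Q1}^2\mid\mathcal F_1)\le1+C\eta.$$

Since $EZ_{Qs}^4\le C$, this gives $\sum_QZ_Q^2\preceq(1+\beta+C\varepsilon)D$. In all cases, for any fixed constant $C_1$,

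$$\sum_Q\min(Z_Q^2,C_1A^2)\preceq(v+C\varepsilon)D.\tag{3.8}$$

*Step 2: expansion in a cell.* Call a cell *regular* if $U\le A$ and $b\le\eta^2$. In such a cell no auxiliary variable is used, and $Z^2\le C_1A^2$ for a suitable constant $C_1$. Moreover $|\bar\theta-t_Q|\le\eta$, and

$$\Big|\sum\{\zeta_i(\bar\theta)-\zeta_i(t_Q)\}\Big|\le A\eta N^{1/2},\qquad\Big|\sum E_{\theta_i}g'(Y\mid\bar\theta)\Big|\le C\eta N^{1/2}.$$

Hence $\{NI(\bar\theta)\}^{-1/2}\sum g'(Y_i\mid\bar\theta)=Z+O(A\eta)$. Apply Lemma 3.1 with $t=\bar\theta$, and expand $\ell$ about $\hat\theta$. This gives

$$NI(\bar\theta)(\hat\theta-\bar\theta)^2=Z^2+O(\varepsilon),\quad2\{\ell(\hat\theta)-\ell(\bar\theta)\}=Z^2+O(\varepsilon),\quad\Delta=1+O(\varepsilon).\tag{3.9}$$

We claim that every cell, regular or not, satisfies for all $t\in T$

$$2\{\ell(\hat\theta)-\ell(t)-\Delta\}\le\min(Z^2,C_1A^2)-2+C\varepsilon U^4+C'q(t).\tag{3.10}$$

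If $U\le A$ and $q(t)\le\eta^2$, the cell is regular and $N(t-\bar\theta)^2\le\eta^2$. Then (3.5) gives $\ell(\bar\theta)-\ell(t)=O(A\eta)$, and (3.10) follows from (3.9). Otherwise $U^2\le\varepsilon U^4+A^2q(t)/\eta^2$, and (3.10) follows from (3.4) and $\Delta\ge0$.

*Step 3: the loss dominates the number of cells.* Suppose $\psi$ is bounded, Lipschitz, nonpositive, and negative away from zero. Then $H\psi$ has the same properties, because the supremum in (2.2) is attained. Thus (3.7) with $\psi(z)=-\min(z^2,1)$ gives

$$(u_B-C\varepsilon)D\preceq\sum_Q\min(Z_Q^2,1),$$

where $u_B>0$ depends only on $B$. By the first relation in (3.9) and the identity $q(\hat\theta)=b+N(\hat\theta-\bar\theta)^2$, every cell satisfies

$$\min(Z^2,1)\le C\varepsilon U^4+C'q(\hat\theta).$$

For an irregular cell this holds because the right side is at least one. For small $\varepsilon$, (3.6) now yields

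$$b(P)+D(P)\preceq C'L(P).\tag{3.11}$$

*Step 4: comparison of partitions.* Add the excesses in (3.6), (3.8) and (3.11) over all members of $\mathcal H$. These inequalities then hold simultaneously up to one nonnegative remainder whose mean is at most $C'|\mathcal H|$. We write $R$ for its constant multiples.

Let $\hat P$ be the selected partition and $P$ any member of $\mathcal H$. If $\hat P$ is coarser than $P$, apply the lower bound in (3.4) to each cell of $P$, taking for $t$ the estimate on the cell of $\hat P$ that contains it. With (3.3), this gives

$$0\le CV_\lambda(\hat P)-CV_\lambda(P)\le-cL(\hat P)+C\{b(P)+D(P)\}+R.$$

If $\hat P$ is finer than $P$, apply (3.10) to each cell of $\hat P$, taking for $t$ the estimate on the cell of $P$ that contains it. By (3.3), (3.6) and (3.8),

$$0\le2\{CV_\lambda(\hat P)-CV_\lambda(P)\}\le(v-2-2\lambda+C\varepsilon)D(\hat P)+C'\{b(P)+D(P)\}+R.$$

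For small $\varepsilon$ the coefficient of $D(\hat P)$ is negative, so $D(\hat P)\le C'\{b(P)+D(P)\}+R$. Also $b(\hat P)\le b(P)$, while (3.3) and (3.6) give $L(\hat P)\le C\{b(\hat P)+D(\hat P)\}+R$.

In both cases $L(\hat P)\le C'\{b(P)+D(P)\}+R$. This is the second assertion, and (3.11) gives the first. □

For example, let $\mathcal H$ consist of the partitions of $[0,1]^d$ into dyadic cubes of side $2^{-j}$, $0\le j\le m$, and let $n$ be nonrandom. Suppose the hypotheses of the Theorem hold, $\theta$ is Hölder continuous of order $\alpha\le1$, and $2^m\ge n^{1/(2\alpha+d)}$. Then $b+D\le Cn2^{-2j\alpha}+2^{jd}$ and $|\mathcal H|=O(\log n)$. Hence $EL(\hat h)/n=O(n^{-2\alpha/(2\alpha+d)})$, the usual nonparametric rate.

The condition involving $\beta$ gives a second kind of protection. Suppose the first stage is spread equally over the cells of each partition and contains at least a fraction $\pi_0>1/e$ of the sample. By Jensen's inequality we may take $\beta=\log(1/\pi_0)<1$. Ordinary cross-validation then satisfies the Theorem for any fixed number of stages.

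### 3.3. Designs that defeat cross-validation

We now show that the constant $v_B$ in Theorem 3.1 cannot be lowered when it exceeds two, and that kernel weights are more fragile than partitions. Let the regressor space be $[0,1]^d$. For a continuous $\theta$ with modulus of continuity $\omega$ in the maximum norm, put

$$e_m=\omega(2^{-\lfloor m/2\rfloor})+2^{-md/4}.$$

**Theorem 3.2.** *In each case below there are constants $c,k_1>0$ and $B$-stage designs indexed by integers $m\ge1$ and $k\ge k_1$. The designs do not depend on $\theta$. They place at least $k$ first-stage observations, and at most $Ck$ observations altogether, in every dyadic cube of side $2^{-m}$.*

*(a) $v_B>2+2\lambda$, and $h_*$ is the partition into dyadic cubes of side $2^{-m}$. This includes $B=4$, $\lambda=0$.*

*(b) $B=2$, $\lambda=0$, $d\ge1$, and $h_*$ is the kernel weight system with bandwidth $2^{-m-3}$.*

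*(c) $B=2$, $\lambda\ge0$, $d\ge2$, and $h_*$ is as in (b).*

*(d) $\lambda\ge0$, $r$ is an integer exceeding $\pi(1+\lambda)$, $B$ is sufficiently large, and $h_*$ uses the $rk$ nearest neighbors.*

*Let $\theta$ be continuous, let $m\to\infty$ with $k^3e_m\to0$, and let $\mathcal H$ be any finite family containing $h_*$. Then*

$$\Pr\{L(\hat h)/n\ge ck^{-2}\}\to1,$$

*whereas the dyadic partition of side $2^{-\lfloor m/2\rfloor}$ has $L/n=O_P(e_m^2)$. In particular, for fixed $k$ the selected estimate is inconsistent for every continuous $\theta$.*

**Proof.** The assertion about the coarser partition follows from (3.2) and (3.3). We reduce the main assertion to a Gaussian calculation and then treat the four cases.

*Step 1: patterns.* A *pattern* is a finite list of potential groups $j$. Each has a site in the ball of radius $2$ about the origin and a positive integer multiplicity $n_j$. A rule $S(z)$ selects groups in $B$ stages. Its first selection is fixed and nonempty, and each later selection depends only on the coordinates $z_j$ of groups already selected. We require $S$ to be locally constant outside a closed set $\mathcal N$ of Lebesgue measure zero.

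Place a copy of the pattern, scaled by $2^{-m-3}$, at the center of each of the $\nu=2^{md}$ cubes. A selected group $j$ receives $kn_j$ observations. Its standardized score at $t$ is

$$Z_j(t)=\{kn_jI(t)\}^{-1/2}\sum_{i\in j}g'(Y_i\mid t).$$

Let $\tilde\theta$ be the estimate computed from the first-stage data on the dyadic partition of side $2^{-\lfloor m/2\rfloor}$. In each cube $Q$, run the rule on the scores $Z_j(\tilde\theta_Q)$. This defines a $B$-stage design that does not use $\theta$.

In all four cases the weights of $h_*$ at a design point stay within its own cube. For a selected set $S$, let $p_{jl}$ be the total weight given to group $l$ at the site of group $j$. It does not depend on $k$ or $m$. Define

$$a_j=\sum_{l\in S}p_{jl}(n_j/n_l)^{1/2}z_l,\qquad\Psi_S(z)=\sum_{j\in S}\{2z_ja_j-a_j^2-2(1+\lambda)p_{jj}\}.$$

We show that the Theorem holds whenever, for a standard normal vector $z$,

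$$E\Psi_{S(z)}(z)>0.\tag{3.12}$$

*Step 2: sufficiency of (3.12).* Generate in advance independent responses for all potential groups. Revealing them as the groups are selected gives the correct law for the experiment. Let $t_Q$ now denote the value of $\theta$ at the center of $Q$, and let $Z_Q=(Z_j(t_Q))_j$. Let $\Gamma_{Q,S}$ be the contribution of $Q$ to $CV_\lambda(h_*)$ when $S$ is selected, minus the log-likelihood of the same observations at $t_Q$.

First suppose that all responses in the cube have the same parameter $t=t_Q$. Let $U$ be one plus the sum of $U(J)$ over its potential groups. If $U^2\le\delta_0k$, Lemma 3.1 shows that the estimate at site $j$ is

$$t+\{kn_jI(t)\}^{-1/2}a_j+O(U^2/k),$$

where $a_j$ is evaluated at $Z_Q$. By Taylor expansion, the log-likelihood of group $j$ at this estimate exceeds that at $t$ by $Z_ja_j-a_j^2/2+O(U^3k^{-1/2})$. By Lemma 3.1 again, deletion lowers it by $p_{jj}+O(Uk^{-1/2})$. The event $U^2>\delta_0k$ has probability $O(k^{-p})$ for every $p$. Hence, uniformly in $t\in T_0$,

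$$E|2\Gamma_{Q,S}-\Psi_S(Z_Q)|\to0\quad\text{as }k\to\infty.$$

Also $Z_Q$ tends to a standard normal vector, uniformly in $t$, and has bounded moments. Put

$$\Gamma_Q^-=\min\{\Gamma_{Q,S(z)}:|z-Z_Q|\le\eta\}.$$

This equals $\Gamma_{Q,S(Z_Q)}$ unless $Z_Q$ is within $\eta$ of $\mathcal N$. The normal probability of that neighborhood tends to zero with $\eta$. By (3.12), we can therefore fix $\eta,c_0>0$ and $k_1$ such that $E\Gamma_Q^-\ge2c_0$ for all $k\ge k_1$ and all $t\in T_0$.

Return to a continuous $\theta$. Let $V_Q$ be the sum of $G(Y_i)$ over all potential responses in $Q$. Then $|\Gamma_{Q,S}|\le CV_Q$ and $EV_Q^p\le C_pk^p$. The joint law of these responses is within $Cke_m$ in total variation of their law at the constant value $t_Q$. Thus $E\Gamma_Q^-\ge2c_0-Ck(ke_m)^{1/2}$. The $\Gamma_Q^-$ are independent, and their average has variance $O(k^2/\nu)=o(1)$.

The scores used by the design differ from $Z_Q$ by at most $CV_Q|\tilde\theta_Q-t_Q|$. The actual contribution of $Q$ is consequently at least

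$$\Gamma_Q^--C\eta^{-1}V_Q^2|\tilde\theta_Q-t_Q|.$$

By (3.2) and (3.3), $\nu^{-1}\sum_QE(\tilde\theta_Q-t_Q)^2\le Ce_m^2$. The average of the subtracted terms therefore has mean $O(k^2e_m)=o(1)$.

Write $t_i=t_Q$ for $X_i\in Q$. We have shown that, with probability tending to one,

$$CV_\lambda(h_*)-\sum_ig(Y_i\mid t_i)\ge c_0\nu.$$

The same inequality holds for the maximizer $\hat h$. By (2.1) and $\lambda\ge0$,

$$c_0\nu\le\sum_iG(Y_i)\,|\hat\theta_{\hat h}(X_i)-t_i|.$$

With probability tending to one, $\sum G(Y_i)^2\le Ck\nu$, even if all potential responses are included. The Cauchy–Schwarz inequality then gives

$$\sum_i\{\hat\theta_{\hat h}(X_i)-t_i\}^2\ge c\nu/k\ge cn/k^2.$$

Since $|t_i-\theta_i|\le e_m=o(1/k)$, the assertion follows. It remains to construct patterns satisfying (3.12).

*Case (a).* Put all groups at one site. Then $\Psi_S(z)=z_*^2-2-2\lambda$, where

$$z_*=\sum_{j\in S}n_j^{1/2}z_j\Big/\Big(\sum_{j\in S}n_j\Big)^{1/2}.$$

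Multiplying the total multiplicity by $\rho^{-2}$ changes $z_*$ to $\rho z_*+(1-\rho^2)^{1/2}\xi$.

By monotone convergence, choose $A$ such that $\psi=\min(z^2,A)$ satisfies $E(H^{B-1}\psi)(\xi)>2+2\lambda$. All the functions $H^j\psi$ are bounded and Lipschitz. On any interval $[-A_1,A_1]$, the suprema defining them can thus be attained within any $\varepsilon$ by step functions $\rho(z)$ with rational $\rho^2\in(0,1]$. Use $\rho=1$ outside that interval. Since $Ez_*^2\le B$ at every stage, this rule loses at most $\varepsilon+AB/A_1^2$ per stage.

The rule has a finite decision tree. Assign a group to each branch that takes new observations, and clear denominators in the multiplicities. For small $\varepsilon$ and large $A_1$, (3.12) holds.

*Case (b).* All sites lie on a line. The first stage uses the $2M$ sites $\pm(1+j\delta)$, $1\le j\le M$, each with multiplicity one. For the $M$ sites on the right, let $\bar z$ be the average of their scores, and choose $l\in\{0,\dots,M\}$ to maximize

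$$\sum_{j>l}(2z_j\bar z-\bar z^2-2/M).\tag{3.13}$$

Ties occur only on a closed null set. The second stage adds a group of multiplicity $n_0$ at $(l+\tfrac12)\delta$. Among the first-stage sites, the kernel centered there reaches exactly the right sites with $j\le l$. Do the same on the left.

Let $n_0\to\infty$ and then $\delta\to0$. The contributions to $\Psi_S$ behave as follows.

- At a first-stage site reached by a new group, $a_j$ and $p_{jj}$ tend to zero, and so does the contribution.
- Any other first-stage site gives weight tending to $1/M$ to each first-stage site on its own side, and no weight elsewhere. On each side these sites contribute the maximum of (3.13).
- Each new group gives weight $O(1/n_0)$ to the first stage, and weight tending to $1/2$ to each new group. If the new scores are $z'$ and $z''$, the two groups contribute $(z'+z'')^2/2-2$, which has mean $-1$.

It therefore suffices to show that the maximum of (3.13) has mean greater than $1/2$ for large $M$.

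Let $\mathbb W$ be standard Brownian motion, and put $\xi=\mathbb W(1)$. The maximum of (3.13) has the law of the maximum of $2\xi\mathbb W(u)-(\xi^2+2)u$ over $u\in\{0,1/M,\dots,1\}$. Given $\xi$, this process is $2|\xi|$ times a Brownian bridge from $0$ to $y=(\xi^2-2)/(2|\xi|)$. The maximum of such a bridge over $[0,1]$ exceeds $x\ge y_+$ with probability $e^{-2x(x-y)}$. Its mean is thus

$$y_++\int_0^\infty e^{-2x(x+|y|)}\,dx.$$

If $1\le|\xi|\le2$, then $|y|\le1/2$ and the integral exceeds $0.435$. By Fatou's lemma, the lower limit of the required mean is at least

$$E(\xi^2-2)_++0.87\,E(|\xi|;\,1\le|\xi|\le2)>0.257+0.87\times0.375>0.58.$$

This proves (3.12).

*Case (c).* Let $u_1,\dots,u_M$ be equally spaced unit vectors in a plane. The first stage uses the sites $\delta u_j$ with multiplicity one. Let $\bar z$ be the average of their scores. For each $j$ with $z_j\bar z\le0$, the second stage adds a group of multiplicity $n_0$ at $(1+\delta-\delta')u_j$, where $\delta'=\tfrac12\delta\{1-\cos(2\pi/M)\}$. The kernel centered there reaches $\delta u_j$ and no other first-stage site.

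Again let $n_0\to\infty$ and then $\delta\to0$. In the limit the first-stage sites contribute

$$\sum_{j:\,z_j\bar z>0}\{2z_j\bar z-\bar z^2-2(1+\lambda)/M\}\ge|\bar z|\sum_j|z_j|-2(1+\lambda).$$

The mean of the right side is asymptotic to $(2/\pi)M^{1/2}$.

Among the new groups $p_{jl}\le p_{jj}$. Given the first stage, their limiting contribution has mean

$$-\sum_{j,l}p_{jl}^2-2\lambda\sum_jp_{jj}\ge-(1+2\lambda)\sum_jp_{jj}.$$

Their circle can be divided into $26$ arcs of length at most $1/2$. On each arc the $p_{jj}$ add up to at most $K(0)/K(1/2)$. This bound does not involve $M$, so (3.12) holds for large $M$.

*Case (d).* Each stage uses one site on a line, with multiplicity one. The sites are $x_1=0$ and $x_{j+1}=x_j-3^{-j}\operatorname{sgn}z_j$.

All later sites lie on the side of $x_j$ opposite to the sign of $z_j$, at distances strictly between $3^{-j}/2$ and $3^{1-j}/2$. They are thus closer to $x_j$ than any earlier site. Also, every site with a positive score lies to the right of every site with a negative score. Hence, for all but at most $2r$ indices $j$, the $r$ sites nearest to $x_j$, including itself, have scores of one sign.

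Given the signs, the weights are fixed and the $|z_j|$ are independent half-normal variables. At a nonexceptional site, exchangeability gives $E(2z_ja_j-a_j^2)=Ea_j^2\ge2/\pi$. At an exceptional site this mean is at least $-3$. Since $p_{jj}=1/r$,

$$E\Psi_{S(z)}(z)\ge(B-2r)\frac2\pi-6r-\frac{2(1+\lambda)B}{r},$$

which is positive for large $B$. □

For $B=4$ and $\lambda=0$, case (a) has a simple form. Stop sampling a cube after stage one, two or three if its squared standardized score exceeds $1.83$, $1.48$ or $1$, respectively. Otherwise multiply its sample size by a large constant. The observations may be placed anywhere in the cube, since partition weights ignore their positions.

Requiring the local sample size to grow slowly does not rescue the rate. For Hölder continuous $\theta$ one may take $k=m$, and the average loss is then at least of order $(\log n)^{-2}$.

Theorem 3.1 does provide a way to choose among kernel or nearest-neighbor estimates in a multistage experiment. First compute the partition estimate with $2+2\lambda>v_B$. Then select the kernel or nearest-neighbor estimate closest to it in the sum of squares over the design points. By the triangle inequality, its loss is at most a constant times the sum of the best losses in the two families, plus a multiple of $R$.

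Several ideas used above have close predecessors. The cost of one unit per cell in (3.9) is the equivalence between cross-validation and Akaike's criterion found by Stone (1977). Birgé and Massart (2007) discovered a minimal penalty below which Gaussian model selection overfits grossly; their constant corresponds to $v_1=1$. The inflation of standardized scores by optional stopping is classical (Armitage et al., 1969), and the recursion $v\mapsto\mu(v)$ is that of the Cayley–Moser problem (Moser, 1956). Shin et al. (2021) studied the risk of adaptively sampled means, and Hirano and Porter (2023) developed Gaussian limits for batched experiments. Delattre and Gaïffas (2011) analyzed Lepski's method under martingale errors. To our knowledge, neither the thresholds for cross-validation under multistage sampling nor the two-stage constructions for kernels have appeared before.

Our results do not cover the boundary case $2+2\lambda=v_B$, a number of stages that grows with $n$, or kernels with unbounded support. We have not determined the best constant in Theorem 3.1 or the least number of stages that defeats nearest-neighbor weights.
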